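\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\tilde{X}}
\numberwithin{equation}{section}

\title{Bounding the cost of a fair repair using orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Data can be made independent of a protected attribute by transporting the distributions of the groups to a common law. How much accuracy does this cost? The main theorem of del Barrio, Gamboa, Gordaliza and Loubes bounds the increase in the Bayes risk by $2\sqrt2\,KW$, where $K$ is a Lipschitz constant of the regression functions and $W$ is a mean Wasserstein distance. As printed, that statement is false. Its proof needs the transport to be optimal, and it lets the classifier see the protected attribute. Under these two conventions we prove the theorem by a single chain of inequalities, which compares no classifiers and gives the optimal constant $1$ in place of $2\sqrt2$. For classifiers that cannot see the protected attribute, the same chain gives a sharp bound with one more term, which vanishes when the groups have the same regression function.

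\vskip .2in
\noindent{\bf Keywords:} Fair classification, Total repair, Bayes risk, Wasserstein distance.

\section{Introduction}

A decision rule learnt from past data tends to inherit the inequalities recorded in them. Deleting a protected attribute $S$ does not prevent this, because the other variables $X$ may reveal it. One remedy, proposed in \cite{FFMSV}, is to replace $X$ by a \emph{repaired} variable $\tX$ that is independent of $S$. Every prediction computed from $\tX$ is then independent of $S$ too.

\vskip .1in
Del Barrio, Gamboa, Gordaliza and Loubes \cite[Theorem 4.3]{BGGL} bound the resulting loss of accuracy by the cost of the transport, and use this to motivate the Wasserstein barycenter as the law of $\tX$. They apply the original Bayes rule to the repaired data and derive a formula for its excess risk. They then examine the cases in which the decision changes, and recombine the estimates for the two groups. Their central lemma is an instance of the plug-in inequality \cite[Theorem 2.2]{DGL}: thresholding an approximate regression function costs at most twice its $L^1$ error. The result closest to our approach is that of Rimanic, Renggli, Li and Zhang \cite[Theorem 4.6]{RRLZ}. It says that a transformation raises the Bayes risk by at most twice the $L^2$ error with which the regression function can be recovered from the transformed data. The shortest earlier route that we know is to establish one of these two inequalities and then apply the Lipschitz assumption.

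\vskip .1in
We show that no plug-in rule is needed. The Bayes risk is the mean of a $1$-Lipschitz function of the regression function, and discarding information replaces the regression function by an orthogonal projection. These two classical facts give the bound in one line, displayed in \eqref{eq:chain}. There is no excess risk formula, no case analysis and no splitting into groups. The line proves the inequality of \cite{RRLZ} without its factor $2$, and the resulting constant is optimal.

The statement of \cite{BGGL} has to be corrected, whatever the proof. If $Y=S$ and $X$ is independent of $S$, nothing needs to be transported, yet forgetting $S$ destroys a perfect predictor. This obstruction to fair prediction is well known; see \cite{HPS} and \cite{ZG}. We therefore do not claim the printed statement. We prove, with smaller constants, the risk bounds that the original argument does establish, and we determine the term that is missing from the printed one.

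\vskip .1in
Several other ideas used here have precedents. Continuity of the Bayes risk under a small distortion of the observation goes back to \cite{FG}. Writing the risk as an $L^1$ distance to the regression function is standard, and is the starting point of the analysis of fair classifiers in \cite{XYZ}. In domain adaptation, \cite{BD} combine this expression with the triangle inequality and obtain a term comparing two regression functions, as we do.

\vskip .1in
Section~\ref{s:model} describes the model and explains how the original theorem must be read. Section~\ref{s:total} states the bounds and gives cases of equality. The proofs are in the Appendix and use none of the results just cited.

\section{Classification with repaired data}\label{s:model}

\subsection{Bayes risk and transport cost}

Let $Y\in\{0,1\}$ be the label, $X\in\R^d$ the covariates and $S\in\{0,1\}$ the protected attribute. For $s=0,1$, write
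\[
\pi_s=\p(S=s)>0,\qquad \mu_s=\mathcal L(X\mid S=s),\qquad \eta_s(x)=\p(Y=1\mid X=x,S=s).
\]
We fix versions $\eta_s:\R^d\to[0,1]$ of the regression functions, and denote the Bayes rule by $g_B(x,s)=\one_{\eta_s(x)>1/2}$. All functions are measurable. The Euclidean norm is $\|\cdot\|$ and the norm of $L^r(\p)$ is $\|\cdot\|_r$.

For an observation $Z$, set $m_Z=\E[Y\mid Z]$ and $R_B(Z)=\inf_h\p(h(Z)\ne Y)$, where $h$ ranges over binary classifiers. Given $Z$, the prediction $0$ is wrong with probability $m_Z$ and the prediction $1$ with probability $1-m_Z$. Hence
\begin{equation}\label{eq:risk}
\p(h(Z)\neq Y)=\E|h(Z)-m_Z|,\qquad R_B(Z)=\E\,\varphi(m_Z),
\end{equation}
where $\varphi(t)=\min(t,1-t)$ is $1$-Lipschitz.

\vskip .1in
Two maps $T_0,T_1:\R^d\to\R^d$ define the repaired variable $\tX=T_S(X)$. The repair is \emph{total}, with target $\nu$, if $T_s$ sends $\mu_s$ to the same law $\nu$ for both values of $s$. Equivalently, $\tX$ has law $\nu$ and is independent of $S$. Put
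\[
C=\big(\E\|X-\tX\|^2\big)^{1/2},\qquad
W=\Big(\sum_{s=0,1}\pi_sW_2^2(\mu_s,\nu)\Big)^{1/2},
\]
where $W_2^2(\mu,\nu)$ is the infimum of $\E\|U-V\|^2$ over pairs with $U\sim\mu$ and $V\sim\nu$. A total repair is \emph{optimal} if each $T_s$ attains this infimum, in which case $C=W$.

The loss of accuracy depends on whether $S$ is discarded or kept after the repair. We write
\[
\mathcal E(\tX)=R_B(\tX)-R_B(X,S),\qquad
\mathcal E(\tX,S)=R_B(\tX,S)-R_B(X,S).
\]

\subsection{The original statement}

Theorem 4.3 of \cite{BGGL} asserts that, if $\eta_s$ is $K_s$-Lipschitz and $K=\max(K_0,K_1)$, then every total repair satisfies
\begin{equation}\label{eq:printed}
\mathcal E(\tX)\le 2\sqrt2\,KW.
\end{equation}
The argument given there proves
\begin{equation}\label{eq:proved}
\mathcal E(\tX,S)\le \p\big(g_B(\tX,S)\ne Y\big)-R_B(X,S)\le 2\sqrt2\,KC.
\end{equation}
To pass from \eqref{eq:proved} to \eqref{eq:printed}, it treats $g_B(\tX,S)$ as a classifier based on the repaired data, although this rule uses $S$. It also takes $C=W$, in keeping with the optimal maps used elsewhere in that paper. Neither convention can be dropped. In the next two examples $X$ is uniform on $[0,1]$ and independent of $S$, and $\pi_0=\pi_1=1/2$. Formulas for $\eta_s$ are always truncated to take values in $[0,1]$.

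\begin{example}[Discarding $S$]\label{ex:blind}
Let $\eta_s(x)=(x+s)/2$, and let $T_0=T_1$ be the identity. This is the optimal repair towards the barycenter, and $C=W=0$. Since $m_X=X/2+1/4$, formula \eqref{eq:risk} gives $R_B(\tX)=3/8$ and $R_B(X,S)=1/4$. So \eqref{eq:printed} fails, with any constant.
\end{example}

\begin{example}[Maps that are not optimal]
Let $\eta_0(x)=\eta_1(x)=x$ and $T_0(x)=T_1(x)=|2x-1|$. Then $\tX$ is uniform and $W=0$. Given $(\tX,S)$, the two values $X=(1\pm\tX)/2$ are equally likely. Hence $R_B(\tX,S)=R_B(\tX)=1/2$, whereas $R_B(X,S)=1/4$.
\end{example}

\section{The cost of a total repair}\label{s:total}

\subsection{Minimal risk}

Part (i) of the next result is the theorem of \cite{BGGL}, read with the conventions of its proof, with $1$ in place of $2\sqrt2$. Part (ii) bounds the quantity that appears in the printed statement.

\begin{theo}\label{theo:main}
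Assume that $\eta_0$ and $\eta_1$ are $K$-Lipschitz, with $K>0$.
\begin{enumerate}
\item[(i)] For arbitrary maps $T_0,T_1$, we have $\mathcal E(\tX,S)\le KC$. In particular, an optimal total repair with target $\nu$ satisfies
\[
\mathcal E(\tX,S)\le K\Big(\sum_{s=0,1}\pi_sW_2^2(\mu_s,\nu)\Big)^{1/2}.
\]
\item[(ii)] Every total repair with target $\nu$ satisfies
\[
\mathcal E(\tX)\le KC+\sqrt{\pi_0\pi_1}\,\|\eta_1-\eta_0\|_{L^2(\nu)}.
\]
In particular, $\mathcal E(\tX)\le KW$ if the repair is optimal and $\eta_0=\eta_1$ $\nu$-almost everywhere.
\end{enumerate}
\end{theo}

Only part (ii) concerns predictions that are guaranteed to be independent of $S$. Both parts are sharp.

\begin{example}[Cases of equality]\label{ex:sharp}
Let $d=1$ and $\pi_0=\pi_1=1/2$. Choose $a>0$ and $b\ge0$ with $Ka+b\le1/2$, and set
\[
\eta_s(x)=\tfrac12+Kx+(2s-1)b,\qquad T_0=T_1=0 .
\]
If $X=(2S-1)a$, this is the optimal repair towards the barycenter $\delta_0$, and $C=W=a$. We have $R_B(\tX)=1/2$ and $R_B(X,S)=1/2-Ka-b$, so both sides of (ii) equal $Ka+b$. If instead $b=0$ and $X$ is uniform on $\{-a,a\}$ and independent of $S$, both sides of (i) equal $Ka$.
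\end{example}

\begin{remark}
By definition, the Wasserstein barycenter of $\mu_0,\mu_1$ with weights $\pi_0,\pi_1$ minimizes $W$. If $(U_0,U_1)$ is an optimal coupling of $\mu_0$ and $\mu_1$, comparison with the law of $\pi_0U_0+\pi_1U_1$ shows that the barycenter satisfies $W^2\le(\pi_0\pi_1^2+\pi_1\pi_0^2)W_2^2(\mu_0,\mu_1)$. For an optimal repair with this target, $KC$ is therefore at most $K\sqrt{\pi_0\pi_1}\,W_2(\mu_0,\mu_1)$.
\end{remark}

\subsection{The original Bayes rule and the missing term}

Inequality \eqref{eq:proved} also controls the particular rule $g_B(\tX,S)$. Theorem~\ref{theo:main} does not need this estimate, but the triangle inequality recovers it and shows at the same time what is missing from \eqref{eq:printed}. Define
\[
D(\nu)=\int_{\{z\,:\,g_B(z,0)\ne g_B(z,1)\}}\ \min_{s=0,1}\pi_s|2\eta_s(z)-1|\;d\nu(z).
\]

\begin{theo}\label{theo:rule}
Assume that $\eta_0$ and $\eta_1$ are $K$-Lipschitz, with $K>0$. For arbitrary maps $T_0,T_1$,
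\begin{equation}\label{eq:rule}
\p\big(g_B(\tX,S)\ne Y\big)-R_B(X,S)\le 2KC.
\end{equation}
If the repair is total with target $\nu$, then also
\begin{equation}\label{eq:two}
\big|\mathcal E(\tX)-D(\nu)\big|\le 2KC.
\end{equation}
\end{theo}

Suppose that the repair is optimal and that $g_B(\tX,S)$ really is a function of $\tX$, as the original argument requires. Then $D(\nu)=0$, and \eqref{eq:two} gives the printed inequality \eqref{eq:printed} with constant $2$. In general, a total repair loses $D(\nu)$ up to an error of $2KC$. In Example~\ref{ex:blind}, for instance, $D(\nu)=1/8$ is the whole loss.

The constant in \eqref{eq:rule} is optimal as well. In Example~\ref{ex:sharp}, take $b=0$ and $X=a$ almost surely. Then $g_B(\tX,S)=0$ has risk $1/2+Ka$, while $R_B(X,S)=1/2-Ka$.

\section{Appendix}

In both proofs we write $p=\eta_S(X)=\E[Y\mid X,S]$ and $q=\eta_S(\tX)$. The Lipschitz assumption gives $|p-q|\le K\|X-\tX\|$, so $\|p-q\|_2\le KC$.

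\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $Z$ be a function of $(X,S)$. Then $m_Z=\E[p\mid Z]$ is the function of $Z$ closest to $p$ in $L^2$. By \eqref{eq:risk}, every bounded function $u$ of $Z$ therefore satisfies
\begin{equation}\label{eq:chain}
R_B(Z)-R_B(X,S)=\E[\varphi(m_Z)-\varphi(p)]\le\|m_Z-p\|_1\le\|m_Z-p\|_2\le\|u-p\|_2 .
\end{equation}
Taking $Z=(\tX,S)$ and $u=q$ proves (i).

For (ii), take $Z=\tX$ and $u=\pi_0\eta_0(\tX)+\pi_1\eta_1(\tX)$. Then $q-u=(S-\pi_1)\,(\eta_1-\eta_0)(\tX)$ is a product of independent factors, so
\[
\|u-p\|_2\le\|q-p\|_2+\|q-u\|_2\le KC+\sqrt{\pi_0\pi_1}\,\|\eta_1-\eta_0\|_{L^2(\nu)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rule}]
By \eqref{eq:risk}, a binary function $G$ of $(X,S)$ has excess risk
\[
\p(G\ne Y)-R_B(X,S)=\E\big[|G-p|-\varphi(p)\big].
\]
The integrand is $2$-Lipschitz in $p$. Hence the excess risk is within $2\|p-q\|_1\le2KC$ of
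\[
L(G)=\E\big[|G-q|-\varphi(q)\big]=\E\big[|2q-1|\,\one_{G\ne g_B(\tX,S)}\big],
\]
where the equality holds because $g_B(\tX,S)$ is a point of $\{0,1\}$ nearest to $q$. Since $L(g_B(\tX,S))=0$, this proves \eqref{eq:rule}.

For a total repair, the independence of $\tX$ and $S$ gives
\[
L(h(\tX))=\int\sum_{s=0,1}\pi_s|2\eta_s(z)-1|\,\one_{h(z)\ne g_B(z,s)}\;d\nu(z).
\]
Choosing the better value of $h(z)$ at each $z$ shows that $\inf_hL(h(\tX))=D(\nu)$. The infimum over $h$ of the excess risk is $\mathcal E(\tX)$. Two functions of $h$ that differ by at most $2KC$ have infima that differ by at most $2KC$, which proves \eqref{eq:two}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BGGL} E. del Barrio, F. Gamboa, P. Gordaliza and J.-M. Loubes. Obtaining fairness using optimal transport theory. arXiv:1806.03195, 2018. Conference version in \emph{ICML}, PMLR 97:2357--2365, 2019. Our numbering refers to the arXiv version.

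\bibitem{BD} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. Wortman Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{FG} T. Farag\'o and L. Gy\"orfi. On the continuity of the error distortion function for multiple-hypothesis decisions. \emph{IEEE Transactions on Information Theory}, 21:458--460, 1975.

\bibitem{FFMSV} M. Feldman, S. A. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. In \emph{KDD}, 2015.

\bibitem{HPS} M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem{RRLZ} L. Rimanic, C. Renggli, B. Li and C. Zhang. On convergence of nearest neighbor classifiers over feature transformations. In \emph{NeurIPS}, 2020. arXiv:2010.07765.

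\bibitem{XYZ} R. Xian, L. Yin and H. Zhao. Fair and optimal classification via post-processing. In \emph{ICML}, 2023. arXiv:2211.01528.

\bibitem{ZG} H. Zhao and G. J. Gordon. Inherent tradeoffs in learning fair representations. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1906.08386.

\end{thebibliography}

\end{document}
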